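\documentclass[pra,onecolumn,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm,hyperref,float}
\usepackage{algorithm,algpseudocode}

\newcommand{\ket}[1]{\left|#1\right\rangle}
\newcommand{\Ord}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\tOrd}[1]{\widetilde{\mathcal{O}}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\artanh}{artanh}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{Quantum structure learning of Markov Random Fields below the Grover exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The structure of a Markov random field (MRF) is the graph of its interactions. For an $r$-wise MRF on $n$ variables, Zhao, Yang, and Rebentrost recover this graph from $\sim\log n$ samples in quantum time $\sim n^{1+(r-1)/2}$, the cost of one Grover search over the candidate monomials of each node. In this work, we lower the run time to $\sim n^{1+0.499(r-1)}$ for every $r\ge2$, in the same quantum RAM model and again with $\sim\log n$ samples. The exponent does not depend on the degree or on the interaction strengths; the strengths enter through a larger prefactor. The main tool is a data structure that is built in polynomial time from an arbitrary $N\times N$ contraction $A$ and tests the size of $\Vert A\psi\Vert$ on a quantum state $\psi$ in time $\sim N^{3/8}$. We obtain it by reducing the lookup tables of a recent unitary synthesis method to polynomial size.
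\end{abstract}

\maketitle

\section{Introduction}

Many quantum speedups in learning come from Grover search and amplitude amplification \cite{BHMT}, which take the square root of the number of candidates. A square root also appears when a general $N\times N$ unitary is applied with the help of a classical lookup table, where the best known time was $\tOrd{\sqrt N}$ \cite{Rosenthal} until OpenAI reduced it to a polynomial in $\log N$ \cite{OpenAI}. Berry, Rawat, Simon, and Low made this construction explicit and more efficient \cite{Berry}. These results do not directly give polynomial savings in run time. Their tables have $N^{\Omega(\log N)}$ addresses, and computing one entry on demand costs more than a classical matrix-vector product.

A binary $r$-wise Markov random field (MRF) is a distribution on $\{-1,1\}^n$ whose logarithm is a polynomial of degree at most $r$. Structure learning asks which pairs of variables share a monomial. Following Bresler's work on Ising models \cite{Bresler}, this problem was solved with $\sim\log n$ samples in time $\sim n^r$ \cite{KM,HKM}. It contains the problem of learning sparse parities with noise. For parities of $k$ variables, fast matrix multiplication gives time about $n^{\omega k/3}$ \cite{Valiant,KKK}, where $\omega\ge2$ is the matrix multiplication exponent.

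Zhao, Yang, and Rebentrost \cite{ZYR} gave a quantum version of the algorithm of Klivans and Meka \cite{KM}. For graphs of degree $d$ its run time is $\tOrd{n\mu+\sqrt{\mu n^{r+1}}}$ with $\mu=\min(2^d-1,d^{r-1})$, when the other parameters are fixed. Later quantum algorithms for MRFs and related models accelerate greedy methods by quantum search \cite{ZWL,ZGLR}. To our knowledge, $(r+1)/2$ has remained the best exponent of $n$ for learning general $r$-wise MRFs from classical samples.

In this paper, we go below this exponent. We first isolate the expensive step of structure learning, in a form that tolerates a large gap between what is promised and what must be found.

\begin{theorem}[Structure learning from correlation search (informal)]
The structure of an MRF can be learned from $\sim\log n$ samples in a number of rounds independent of $n$ (Algorithm \ref{alg}). In each round and for each node, it suffices to find a monomial with correlation $\gamma^{210}$ with a given vector, whenever some monomial has correlation $\gamma$.
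\end{theorem}

Theorem \ref{thm:reduction} is the precise version. To search faster than Grover, we test a whole block of monomials at once with the following data structure.

\begin{theorem}[Quantum matrix queries (informal)]
Any $N\times N$ matrix $A$ of norm at most one can be preprocessed in time $\Ord{N^{53}}$ into a quantum RAM table, with which $\Vert A\psi\Vert\le\theta$ can be distinguished from $\Vert A\psi\Vert\ge4\theta$ in time $\tOrd{N^{3/8}\theta^{-3}}$ for any efficiently preparable state $\psi$.
\end{theorem}

The precise version consists of Theorems \ref{thm:circuit} and \ref{thm:walk}. The reduction of dimension by feedback, its two encoding maps, and the use of power sums as phases come from Ref.~\cite{OpenAI}. What is new is that every level of our recursion has only a constant number of branches. For this we attach phases to blocks of coordinates, treat the encoding maps recursively as well, and pass the error of each level to one further recursive call. Together, the two theorems give our main result.

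\begin{theorem}[Structure learning below the Grover exponent (informal)]
For every $r\ge2$, a quantum algorithm learns the structure of an identifiable $r$-wise MRF with high probability from $\sim\log n$ classical samples in time $\tOrd{n^{1+0.499(r-1)}}$.
\end{theorem}

Theorem \ref{thm:main} is the precise version. It saves a factor $n^{(r-1)/1000}$ over Ref.~\cite{ZYR}, and the run time is subquadratic for $r=3$. The improvement is asymptotic in $n$: the constants are very large, and the dependence on the interaction strengths is a polynomial of much higher degree than in Ref.~\cite{ZYR}.

Sec.~\ref{sec:prelim} fixes the notation. Sec.~\ref{sec:classical} contains the classical reduction, Sec.~\ref{sec:matrix} the data structure, and Sec.~\ref{sec:quantum} the quantum algorithm. Sec.~\ref{sec:discussion} compares the bounds. The appendices state the known results that we use.

\section{Notations and preliminaries}\label{sec:prelim}

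We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. The symbol $\Vert\cdot\Vert$ is the Euclidean or operator norm, a contraction is a matrix of norm at most one, and $\tr$ is the trace divided by the dimension. All implied constants are absolute. The notation $\widetilde{\mathcal O}$ hides a fixed power of the logarithms of the sizes, inverse accuracies, and inverse failure probabilities involved.

For $I\subseteq[n]$ let $z_I=\prod_{i\in I}z_i$. For a polynomial $p(z)=\sum_I\widehat p(I)z_I$, let $\Vert p\Vert_1=\sum_I|\widehat p(I)|$ and $\partial_up=\sum_{I\ni u}\widehat p(I)z_{I\setminus\{u\}}$. A maximal monomial is an inclusion-maximal set $I$ with $\widehat p(I)\neq0$.

\begin{defn}[Class of MRFs \cite{KM,ZYR}]\label{def:mrf}
An $r$-wise MRF is a distribution $\mathbb P[Z=z]\propto e^{p(z)}$ on $\{-1,1\}^n$ with $\deg p\le r$. Two nodes are neighbors in its graph $G$ if they occur together in a non-zero monomial. The MRF has width $\lambda$ if $\Vert\partial_up\Vert_1\le\lambda$ for all $u$. It is $\eta$-identifiable if $|\widehat p(J)|\ge\eta$ for all maximal monomials $J$.
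\end{defn}

We assume $2\le r\le n$. Since $\lambda$ may be increased and $\eta$ decreased, we also assume $\lambda\ge1\ge\eta$, and we put
\begin{equation}
\Lambda=e^{\lambda r}/\eta .
\end{equation}
For a function $f$ on the cube, $\Vert f\Vert_2^2=\E[f(Z)^2]$ under the MRF. The average over the samples $Z^{(1)},\dots,Z^{(M)}$ is denoted by $\Eh$. We use the same memory model as Ref.~\cite{ZYR}, and our run times include all classical preprocessing.

\begin{defn}[Quantum RAM \cite{GLM}]
A classical table of $S$ strings $v_j\in\{0,1\}^c$ can be stored in time $\tOrd{cS}$. Afterwards each query $\ket j\ket b\mapsto\ket j\ket{b\oplus v_j}$ takes time $\Ord{c+\log^2S}$.
\end{defn}

\section{Classical MRF structure learning by correlation search}\label{sec:classical}

We reduce structure learning to the following problem. Let $\mathcal I_u$ be the family of subsets of $[n]\setminus\{u\}$ of size at most $r-1$, including the empty set.

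\begin{defn}[Correlation search]\label{def:search}
The input consists of the samples, a number $0<\gamma\le1/2$, and a vector $y_u\in[-1,1]^M$ for each $u\in[n]$. Let $\tau=\gamma^{210}$ and $c_u(I)=\frac1M\sum_my_u(m)Z_I^{(m)}$. For each $u$, the output is either a set $I\in\mathcal I_u$ with $|c_u(I)|\ge\tau$, or the symbol $\bot$. The answer $\bot$ is correct only if $|c_u(I)|<\gamma$ for all $I\in\mathcal I_u$.
\end{defn}

\subsection{Neighbors from an approximate conditional mean}

The mean of $Z_u$ given the other variables is $f_u=\tanh(\partial_up)$. Let $z^{\oplus v}$ be $z$ with coordinate $v$ flipped, and let $D_vf(z)=(f(z)-f(z^{\oplus v}))/2$. The next lemma uses the maximal monomial argument of Ref.~\cite{KM}.

\begin{lemma}\label{lem:influence}
Let $\xi=e^\lambda\Lambda^{-2}$ and suppose that $\Vert f_u-h\Vert_2\le\Lambda^{-2}/4$. Then $\Vert D_vh\Vert_2\ge3\xi/4$ if $v$ is a neighbor of $u$, and $\Vert D_vh\Vert_2\le\xi/4$ otherwise.
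\end{lemma}

\begin{proof}
A flip changes the probability of a configuration by a factor of at most $e^{2\lambda}$. Hence $\Vert D_v(f_u-h)\Vert_2\le e^\lambda\Vert f_u-h\Vert_2\le\xi/4$. If $v$ is not a neighbor, then $D_vf_u=0$.

If $v$ is a neighbor, choose a maximal monomial $J\supseteq\{u,v\}$ and let $J'=J\setminus\{u,v\}$. After the variables outside $J'$ are fixed, the coefficient of $z_{J'}$ in $\partial_v\partial_up$ is $\widehat p(J)$. Some assignment to $J'$ therefore gives $|\partial_v\partial_up|\ge\eta$. Its conditional probability is at least $(1+e^{2\lambda})^{-|J'|}\ge e^{-3\lambda(r-2)}$. Since $\tanh'\ge e^{-2\lambda}$ on $[-\lambda,\lambda]$, we have $|D_vf_u|\ge e^{-2\lambda}|\partial_v\partial_up|$. Thus $\Vert D_vf_u\Vert_2\ge\eta e^{\lambda-3\lambda r/2}\ge\xi$.
\end{proof}

\subsection{Main result of the classical reduction}

Algorithm \ref{alg} approximates $f_u$ by boosting, as in Ref.~\cite{TTV}. Besides monomials, it tests the residual against a function of the current hypothesis, as in Ref.~\cite{GHKRW}. The map $\mathrm{clip}$ sends a real number to the nearest point of $[-\tanh\lambda,\tanh\lambda]$. Each hypothesis is stored as its list of updates.

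\begin{figure}[htbp]
\begin{algorithm}[H]
\caption{MRF structure learning via correlation search}\label{alg}
\begin{algorithmic}[1]
\Require $M$ samples and the parameters $r,\lambda,\eta$.
\State $\gamma\gets\Lambda^{-7}$, $\tau\gets\gamma^{210}$, $T\gets\lceil\tau^{-2}\rceil$. For all $u$, set $h_u\gets0$ and mark $u$ as active.
\For{$T$ rounds}
\State Evaluate $y_u=(Z_u-h_u(Z))/2$ on the samples for all $u$, and solve correlation search.
\For{each active $u$}
\State $g\gets\artanh(h_u)/\lambda$.
\If{$|\Eh[y_ug]|<\tau$}
\State If the search returned a set $I$ for $u$, set $g\gets Z_I$. Otherwise deactivate $u$.
\EndIf
\State If $u$ is active, $h_u\gets\mathrm{clip}\big(h_u+\tau\,\mathrm{sgn}(\Eh[y_ug])\,g\big)$.
\EndFor
\EndFor
\Ensure $S_u=\{v:\Eh[(D_vh_u)^2]\ge\xi^2/4\}$ for all $u$.
\end{algorithmic}
\end{algorithm}
\end{figure}

\begin{theorem}\label{thm:reduction}
Consider an $\eta$-identifiable $r$-wise MRF of width $\lambda$, and let $\rho\in(0,1/2)$. For a suitable $M=\Theta(\tau^{-4}r\log(n/\rho))$, the following holds with probability at least $1-\rho/2$ over the samples. If all searches are answered correctly, then every $S_u$ is the set of neighbors of $u$. Apart from the searches, Algorithm \ref{alg} takes time $nM^{\Ord1}$.
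\end{theorem}

\begin{proof}
We begin with the number of samples. An update is one of at most $2(n^{r-1}+1)$ choices. Hence only $n^{\Ord{rT}}$ functions $y_ug$ and $(D_vh_u)^2$ can occur, where $g$ ranges over $\artanh(h_u)/\lambda$ and all $Z_I$ with $I\in\mathcal I_u$. They take values in $[-1,1]$. By Hoeffding's inequality, with probability $1-\rho/2$ all their empirical means are within $\tau/4$ of their expectations. Assume this event.

Neither $h_u$ nor $g$ depends on $Z_u$, so $\E[(f_u-h_u)g]=2\E[y_ug]$. At an update with sign $s$ we therefore have $s\,\E[(f_u-h_u)g]\ge3\tau/2$. Clipping does not increase the distance to $f_u$, so $\Vert f_u-h_u\Vert_2^2$ decreases by at least $3\tau^2-\tau^2$. It is initially at most one. Thus every node is deactivated within $T$ rounds.

At that point $|\E[(f_u-h_u)g]|\le3\gamma$ for all the functions $g$ above. As $\tanh$ is increasing and $1$-Lipschitz,
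\begin{equation}
\Vert f_u-h_u\Vert_2^2\le\E\big[(f_u-h_u)(\partial_up-\artanh h_u)\big]\le6\lambda\gamma\le\Lambda^{-4}/16,
\end{equation}
where we used $\Lambda^3\ge e^{6\lambda}\ge96\lambda$. By Lemma \ref{lem:influence} and $\tau/4\le\xi^2/16$, the output is correct.

For the run time, $h_u$ depends on at most $rT$ variables, and only these need to be examined for $S_u$. An update amplifies numerical errors by a factor of at most $1+e^{2\lambda}$. Hence $\Lambda^{\Ord1}$ bits give all values within $\tau/100$, which the margins above allow. The work per node is $M^{\Ord1}$.
\end{proof}

\section{Quantum matrix queries for MRF structure learning}\label{sec:matrix}

We represent a matrix by a classical linear circuit and run a quantum walk on the wires. The size of the circuit determines the preprocessing time. A second quantity, which we call its energy, determines the length of the walk. It plays the role of the witness sizes in the frameworks of Refs.~\cite{BJY,JP}.

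\subsection{Linear circuits and their energy}

A linear circuit is an acyclic network of gates. Each gate has at most two incoming and at most two outgoing wires and applies a complex matrix. Internal wires join two gates, while input and output wires touch one gate. If a circuit computes $A$, then reversing the wires and taking the adjoint of every gate gives a circuit for $A^\dagger$.

\begin{defn}[Energy]
Let $x_e(\psi)$ be the value of wire $e$ on input $\psi$, and let $y_e(\phi)$ be its value in the reversed circuit on input $\phi$. The circuit has energy at most $E$ if, for all $\psi$ and $\phi$,
\begin{equation}
\sum_{e\ \mathrm{internal}}|x_e(\psi)|^2\le E\Vert\psi\Vert^2,\qquad
\sum_{e\ \mathrm{internal}}|y_e(\phi)|^2\le E\Vert\phi\Vert^2 .
\end{equation}
\end{defn}

An internal wire can be \emph{rescaled} by $s>0$: multiply the corresponding row of its first gate by $s$, and divide the corresponding column of its second gate by $s$. This replaces $(x_e,y_e)$ by $(sx_e,y_e/s)$ and changes no other value. So if the two sums over a set of wires are bounded by $f\Vert\psi\Vert^2$ and $b\Vert\phi\Vert^2$, we can make that set contribute at most $\sqrt{fb}$ to the energy.

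\begin{lemma}\label{lem:rules}
Let $A_i$ have a circuit of energy $E_i$, and let $a_i>0$ satisfy $\Vert A_i\Vert\le a_i$.
\begin{enumerate}
\item[1)] The matrices $cA_1$, $A_1^\dagger$, and $\bigoplus_iA_i$ have circuits of energy $|c|E_1$, $E_1$, and $\max_iE_i$.
\item[2)] The product $A_k\cdots A_1$ has a circuit of energy $a_1\cdots a_k\,(k+\sum_iE_i/a_i)$.
\item[3)] The sum $A_1+A_2$ has a circuit of energy $E_1+E_2+2(a_1+a_2)$.
\item[4)] Every $N\times N$ contraction has a circuit with $\Ord{N^2}$ gates and energy $\Ord{\sqrt N\log 2N}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1), absorb $c$ into the output rows and rescale; the other two claims are immediate. For 2), concatenate the circuits. The internal wires of the $i$-th circuit have $f=E_i\prod_{j<i}a_j^2$ and $b=E_i\prod_{j>i}a_j^2$. The wires leaving it have $f=\prod_{j\le i}a_j^2$ and $b=\prod_{j>i}a_j^2$. Rescale each of these sets. For 3), copy the input and add the outputs. The wires entering the $i$-th circuit have $(f,b)=(1,a_i^2)$, and those leaving it have $(a_i^2,1)$.

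For 4), a column vector of norm at most one is computed by a binary tree that splits its norm between the two halves at every node. This is a product of $\Ord{\log2N}$ contractions, each a direct sum of single gates, so its energy is $\Ord{\log2N}$. Take the direct sum of the $N$ columns of the matrix, and then add the $N$ contributions to each row. Each addition is $\sqrt N$ times the adjoint of a unit column.
\end{proof}

We call a matrix \emph{fixed} if it has the form $X\otimes I$ with $X$ from a finite list that is independent of the dimension. A fixed matrix has energy $\Ord1$. By Lemma \ref{lem:rules}, multiplying a matrix of norm $\Ord1$ by a fixed contraction adds $\Ord1$ to its energy. In particular, the average of a constant number of such matrices has energy $\max_iE_i+\Ord1$, because it is obtained in this way from their direct sum.

We also need to split a tall matrix into square ones, at a loss that does not grow with its height. The proof combines the truncation method of Haagerup and Musat \cite{HM} with a polar decomposition, a step familiar from estimates for derivations of operator algebras.

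\begin{lemma}\label{lem:column}
Let $R$ be a constant and let $Y$ be an $Rd\times d$ contraction. There are at most $9R^2$ contractions of size $d\times d$ such that circuits of energy $E$ for them give a circuit of energy $3E+\Ord1$ for $Y$.
\end{lemma}

\begin{proof}
Write the square blocks of $Y$ as $V_iH_i$, with $V_i$ unitary and $H_i$ Hermitian. Then $\sum_iH_i^2\preceq I$. Let $s$ be uniform on a four-wise independent family $\Omega$ of at most $8R^2$ sign vectors in $\{-1,1\}^R$ \cite{ABI}, and put $X_s=\sum_is_iH_i$. We have
\begin{equation}
\E_sX_s^4=\Big(\sum_iH_i^2\Big)^2+\sum_{i\ne j}H_iH_j^2H_i+\sum_{i\ne j}(H_iH_j)^2\preceq3I .
\end{equation}
Indeed, the first two terms are at most $I$. The third is at most the second, by the inequality $C^2+C^{\dagger2}\preceq CC^\dagger+C^\dagger C$ for $C=H_iH_j$.

Obtain $X_s'$ by clipping the eigenvalues of $X_s$ to $[-1,1]$. Since $|x|-1\le x^2/4$, we get $\E_s(X_s-X_s')^2\preceq I/4$. By Bessel's inequality, the Hermitian matrices $H_i'=\E_s[s_i(X_s-X'_s)]$ satisfy $\sum_i(2H_i')^2\preceq I$. Also $H_i=\E_s[s_iX_s']+H_i'$. Repeating the step with $2H_i'$ and summing the geometric series gives matrices $G_s$ with $\Vert G_s\Vert\le2$ and $H_i=\E_s[s_iG_s]$.

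The block column $(H_i)_i$ thus equals $J_1^\dagger(\bigoplus_sG_s)J_2$. Here $J_1$ and $J_2$ are the fixed isometries with blocks $s_iI/\sqrt{|\Omega|}$ and $I/\sqrt{|\Omega|}$. Using circuits for the $G_s/2$, this column has energy $2E+\Ord1$. It is a contraction, so multiplication by $\bigoplus_iV_i$ adds $E+\Ord1$.
\end{proof}

\subsection{Dimension reduction by block feedback}

Fix $K=2^{18}$ and a prime $q$ with $3K/4<q<K$. Let $N\ge K$ be a power of two. Split the coordinates into $K$ blocks of size $d=N/K$, with projectors $\Pi_0,\dots,\Pi_{K-1}$. Let $W$ be the $N\times N/4$ isometry onto the last quarter of the coordinates. For $t\in\mathbb F_q^8$ define
\begin{equation}
S_t=\sum_{0\le j<3K/4}\exp\Big(\frac{2\pi\mathrm i}q\sum_{l=1}^8t_lj^l\Big)\Pi_j ,
\end{equation}
so that $S_t^\dagger S_t=S_tS_t^\dagger=I-WW^\dagger$. For an $N\times N$ unitary $U$, put
\begin{gather}
\Theta_t=\big((US_t)^9\big)^\dagger(US_t)^9,\qquad \Theta_t'=(S_tU)^9\big((S_tU)^9\big)^\dagger,\\
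\Phi(U)=\E_t\big[(I-\Theta_t)\,U\,(I-\Theta_t')\big].
\end{gather}
We first show that $\Phi(U)$ reduces to smaller matrices, and then that $U$ can be approximated by matrices of this form.

\begin{lemma}\label{lem:feedback}
There are $2^{10}q^8$ contractions of dimension $N/4$ and at most $2^{349}$ contractions of dimension $N/K$ with the following property. Circuits of energy $E_1$ for the former and $E_2$ for the latter give a circuit for $\Phi(U)$ of energy $1.008\,(E_1+17E_2)+\Ord1$.
\end{lemma}

\begin{proof}
For $i\ge0$ let
\begin{equation}
O_i(t)=W^\dagger(US_t)^i,\qquad C_i(t)=W^\dagger(U^\dagger S_t^\dagger)^i,\qquad F_i(t)=W^\dagger(US_t)^iUW .
\end{equation}
Then $O_iUC_j^\dagger=F_{i+j}$. Telescoping gives $\sum_{i=0}^8O_i^\dagger O_i=I-\Theta_t$ and $\sum_{j=0}^8C_j^\dagger C_j=I-\Theta_t'$. Consequently
\begin{equation}\label{eq:factor}
\Phi(U)=\E_t\sum_{i,j=0}^8O_i^\dagger F_{i+j}C_j=\mathbf O^\dagger\mathbf F\mathbf C .
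\end{equation}
Here $\mathbf O$ and $\mathbf C$ stack the matrices $q^{-4}O_i(t)$ and $q^{-4}C_i(t)$ over all $t$ and $0\le i\le8$, and $\mathbf F=\bigoplus_t[F_{i+j}(t)]_{i,j=0}^8$. The telescoping identities show that $\mathbf O$ and $\mathbf C$ are contractions.

We first treat $\mathbf F$. Fix $t$ and set $F_c=0$ for $c<0$. Given vectors $v_0,v_1,\dots$, define
\[
x_0=0,\qquad x_{i+1}=S_tU(x_i+Wv_i),\qquad o_i=W^\dagger U(x_i+Wv_i).
\]
Then $o_i=\sum_jF_{i-j}v_j$. Since $W^\dagger x_i=0$, we also have $\Vert x_{i+1}\Vert^2+\Vert o_i\Vert^2=\Vert x_i\Vert^2+\Vert v_i\Vert^2$. Hence the block Toeplitz matrix $[F_{i-j}]$ is a contraction. For $\zeta^{1024}=1$, the matrix
\begin{equation}
\widetilde F(t,\zeta)=\frac1{1008}\sum_{i=0}^{1023}\sum_{j=0}^{1007}\zeta^{i-j}F_{i-j}(t)
\end{equation}
therefore has norm at most $\sqrt{1024/1008}<1.008$. It is a polynomial in $\zeta$ of degree less than $1024$, and its coefficient of $\zeta^c$ is $F_c$ for $0\le c\le16$. So $F_{i+j}=\E_\zeta[\zeta^{-i}\widetilde F(t,\zeta)\zeta^{-j}]$ for $i,j\le8$. This expresses $\mathbf F$ as $\bigoplus_{t,\zeta}\widetilde F(t,\zeta)$ multiplied by two fixed contractions. Using circuits for the $\widetilde F(t,\zeta)/1.008$, we obtain energy $1.008E_1+\Ord1$, and $\Vert\mathbf F\Vert\le1.008$.

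Next we treat $\mathbf O$. Apply the Fourier transform in $t$, which is a fixed unitary. For $1\le i\le8$, the coefficient of $O_i$ at a frequency $\varphi\in\mathbb F_q^8$ is
\[
\sum W^\dagger U\Pi_{j_i}\cdots U\Pi_{j_1},
\]
summed over the sequences of indices below $3K/4$ whose first eight power sums equal $\varphi$ modulo $q$. By Newton's identities, $i$ and $\varphi$ determine the multiset $\{j_1,\dots,j_i\}$. The coefficient thus vanishes outside at most eight column blocks, and these do not depend on $U$. For $i=0$, each group of $d$ rows meets at most one column block.

The transformed matrix has $R=9q^8K/4$ groups of $d$ rows. Let $Y_0,\dots,Y_{K-1}$ be its block columns, which are contractions. It equals $\Sigma\bigoplus_jY_j$, where the fixed matrix $\Sigma$ adds the at most eight permitted contributions to each group of rows. The rows of $\Sigma$ have disjoint supports, so $\Vert\Sigma\Vert\le\sqrt8$. By Lemmas \ref{lem:rules} and \ref{lem:column}, $\mathbf O$ has energy $3\sqrt8E_2+\Ord1$. The same argument applies to $\mathbf C$, with $U^\dagger$ and $-t$ in place of $U$ and $t$.

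The two encodings use at most $2K\cdot9R^2\le2^{349}$ contractions. The product rule applied to Eq.~(\ref{eq:factor}) finishes the proof, since $6\sqrt8<17$.
\end{proof}

Let $Q=2^{40}$. For unitaries $g_1,g_1',\dots,g_Q,g_Q'$ define
\begin{equation}
\Psi=\frac1Q\sum_{a=1}^Qg_a'^\dagger\,\Phi(g_a'Ug_a)\,g_a^\dagger,\qquad\kappa=\tr(U^\dagger\Psi).
\end{equation}
The number $\kappa$ lies in $[0,1]$, being an average of normalized traces of products of two positive contractions.

\begin{lemma}\label{lem:average}
Let $N$ exceed a suitable absolute constant. Choose the $g_a,g_a'$ as independent random circuits of $(\log N)^{\Ord1}$ two-qubit gates, as in Lemma \ref{lem:design}. For every $U$, with probability at least $1/2$,
\begin{equation}\label{eq:good}
\kappa\ge0.845\qquad\text{and}\qquad\Vert\Psi-\kappa U\Vert\le0.008 .
\end{equation}
\end{lemma}

\begin{proof}
First let the unitaries be Haar distributed. Then $V=g'Ug$ is Haar distributed and independent of $g$, and $g'^\dagger\Phi(V)g^\dagger=Ug\,V^\dagger\Phi(V)\,g^\dagger$. Averaging over $g$ and $V$ gives $\E\Psi=\bar\kappa U$, where
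\[
\bar\kappa=\E\tr\big[(I-V^\dagger\Theta_tV)(I-\Theta_t')\big]\ge1-\E\tr\Theta_t-\E\tr\Theta_t' ,
\]
and $\Theta_t,\Theta'_t$ are formed from $V$. The spectral distribution of $S_t$ does not depend on $N$. By Lemma \ref{lem:free}, both expected traces tend to $(3/4)^9<0.0751$. Hence $\bar\kappa\ge0.849$ for large $N$.

Let $X=\Psi-\bar\kappa U$. Counting factors shows that $\Phi$ is $37$-Lipschitz on unitaries in operator norm. For unit vectors $x,y$, the function $\mathrm{Re}\langle x,Xy\rangle$ of the $2Q$ unitaries therefore has mean zero and is $38\sqrt{2/Q}$-Lipschitz in the metric of Lemma \ref{lem:concentration}. It exceeds $0.001$ with probability at most $e^{-15(N-2)}$. A $1/4$-net of the unit sphere needs at most $9^{2N}$ points, and $\Vert X\Vert$ is at most twice the maximum over pairs from the net. So $\Vert X\Vert\le0.002$ except with probability $e^{-N}$. Since always $\Vert X\Vert\le2$, for $k=\log N$ and large $N$ we get
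\begin{equation}\label{eq:moment}
\E\tr(X^\dagger X)^k\le0.002^{2k}+4^ke^{-N}\le2\cdot0.002^{2k}.
\end{equation}

The trace in Eq.~(\ref{eq:moment}) is a sum of $N^{\Ord k}$ monomials with coefficients of modulus at most one. For each of the $2Q$ unitaries, a monomial contains equally many entries and conjugate entries, and at most $38k$ of each. Apply Lemma \ref{lem:design} with a sufficiently small error $N^{-\Ord k}$. For the resulting random circuits the expectation is at most $3\cdot0.002^{2k}$. As $\Vert X\Vert^{2k}\le N\tr(X^\dagger X)^k$, Markov's inequality gives $\Vert X\Vert\le0.004$ except with probability $3N4^{-k}=3/N$. In that case $|\kappa-\bar\kappa|\le0.004$, and Eq.~(\ref{eq:good}) follows.
\end{proof}

\subsection{Circuits of polynomial size and low energy}

\begin{theorem}\label{thm:circuit}
Let $N$ be a power of two, and let $A$ be an $N\times N$ contraction with dyadic entries of $\Ord{\log N}$ bits. A circuit for $A$ with energy $\tOrd{N^{3/8}}$ and $\Ord{N^{53}}$ gates can be constructed classically in expected time $\Ord{N^{53}}$.
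\end{theorem}

\begin{proof}
We describe a recursion that receives a contraction $A$ of dimension $D\le N$, a power of two, and an integer budget $h$. If $h\le0$, or if $D$ is below the constant required by Lemmas \ref{lem:feedback} and \ref{lem:average}, use Lemma \ref{lem:rules}, part 4).

Otherwise write $A=(U_1+U_2)/2$, where the unitaries $U_1,U_2$ are obtained by replacing each singular value $s$ by $s\pm\mathrm i\sqrt{1-s^2}$. For each $U_i$, draw random circuits until Eq.~(\ref{eq:good}) holds. Define $A'$ by
\begin{equation}\label{eq:residual}
A=\frac12\Big(\frac{\Psi_1}{\kappa_1}+\frac{\Psi_2}{\kappa_2}\Big)+\frac1{64}A' .
\end{equation}
The last term has norm at most $0.008/0.845<0.01$, so $A'$ is a contraction. Apply Lemma \ref{lem:feedback} to the $2Q$ matrices $\Phi(g_a'U_ig_a)$. Recurse with budget $h-1$ on $A'$ and on the contractions of dimension $D/4$, and with budget $h-2$ on those of dimension $D/K$. The initial budget is $h_0=\lceil\frac14\log N\rceil$.

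We first bound the energy $E(D,h)$. A two-qubit gate is a direct sum of $4\times4$ unitaries, so every $g_a$ and $g'_a$ has energy $(\log N)^{\Ord1}$. Since $1.008/0.845<1.193$, Lemmas \ref{lem:rules} and \ref{lem:feedback} give
\begin{equation}\label{eq:recurrence}
E(D,h)\le1.2\,E(D/4,h-1)+21\,E(D/2^{18},h-2)+\tfrac1{64}E(D,h-1)+P,
\end{equation}
where $P=(\log N)^{\Ord1}$. The coefficients satisfy
\begin{align}
\sqrt2\,\big(1.2/2+1/64\big)+2\cdot21\cdot2^{-9}&<0.96,\\
1.2\cdot4^{-3/8}+21\cdot2^{-27/4}+1/64&<0.96 .
\end{align}
Take $P$ large enough to cover the base cases. Induction on $h$ then gives
\begin{equation}
E(D,h)\le25P\big(\sqrt{D/2^h}+D^{3/8}\big).
\end{equation}
In particular, $E(N,h_0)=\tOrd{N^{3/8}}$.

We next count the calls. Each call makes at most $2Q\cdot2^{10}q^8+1\le2^{195}$ calls with budget $h-1$, and at most $2Q\cdot2^{349}=2^{390}$ calls with budget $h-2$. By induction, budget $h\ge-1$ leads to at most $2^{196(h+1)}$ calls in total. For $h_0$ this is $\Ord{N^{49}}$. Each call adds $\tOrd{N^2}$ gates.

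It remains to account for finite precision. Within one call, it suffices to compute the singular value and spectral decompositions, the series in Lemma \ref{lem:column}, and the test in Eq.~(\ref{eq:good}) to a small \emph{constant} accuracy in operator norm. Only backward accuracy of the decompositions is needed, so this takes expected time $\tOrd{N^3}$. Round all factors in the first term of Eq.~(\ref{eq:residual}), including the scalars, fixed matrices, and two-qubit gates, to $\Ord{\log N}$ bits. Shrink them slightly so that contractions remain contractions. With small enough tolerances this term moves by at most $0.005$, and Eq.~(\ref{eq:recurrence}) still holds.

Now define $A'$ by Eq.~(\ref{eq:residual}) \emph{exactly}, using the rounded factors. It is still a contraction, because $0.015<1/64$, and its entries have $(\log N)^{\Ord1}$ bits throughout the recursion. Thus no error accumulates, and the circuit computes $A$ exactly. After all rescalings, each gate entry is a product of polylogarithmically many explicit complex rationals and square roots of rationals, each of polylogarithmic length. The total expected time is $\tOrd{N^{52}}$.
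\end{proof}

\subsection{Quantum walk on a linear circuit}

\begin{theorem}[Quantum matrix queries]\label{thm:walk}
Let the circuit of Theorem \ref{thm:circuit}, with energy bound $E\ge1$, be stored in quantum RAM, and let $0<\theta<1$. Given a unitary that prepares $\psi\in\mathbb C^N$, we can distinguish $\Vert A\psi\Vert\le\theta$ from $\Vert A\psi\Vert\ge4\theta$ with error probability $\delta$. This takes time $\tOrd{E\theta^{-3}}$ and $\Ord{\theta^{-1}\log(1/\delta)}$ uses of the preparation and its inverse.
\end{theorem}

\begin{proof}
Let $\epsilon=\theta/4$. Rescale all internal wires by $s=\epsilon/(4\sqrt{2E})$ and cut each of them into two halves. Take a Hilbert space with one basis vector for each half-wire and for each input or output wire. Every basis vector belongs to exactly one gate. Let $\mathcal A$ be the subspace in which all gate equations hold, and let $\mathcal B$ be the subspace in which the two halves of each internal wire agree.

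The reflection $R_{\mathcal A}$ about $\mathcal A$ is a direct sum of known matrices of dimension at most four, one for each gate. The reflection $R_{\mathcal B}$ swaps the two halves of each wire. With table lookups, both take polylogarithmic time at any inverse polynomial accuracy. Define
\[
\mathsf U=R_{\mathcal B}R_{\mathcal A},\qquad\overline{\mathsf U}=\frac1L\sum_{l=0}^{L-1}\mathsf U^l,\qquad L=\lceil18E/\epsilon^2\rceil .
\]
We list components in the order input, output, internal.

Consider a vector $v=(\chi,A\chi,0)$. Adding the wire values on input $\chi$ gives a vector $v+w\in\mathcal A\cap\mathcal B$, with $\Vert w\Vert\le s\sqrt{2E}\Vert\chi\Vert$. This vector is fixed by $\mathsf U$. Hence $\Vert\overline{\mathsf U}v-v\Vert\le2\Vert w\Vert\le\epsilon\Vert v\Vert/2$.

Next consider $v'=(-A^\dagger\phi,\phi,0)$. Run the reversed circuit on $\phi$. At every gate, keep the resulting values on its outgoing wires and negate those on its incoming wires. This defines a vector $a\in\mathcal A^\perp$, since $(-C^\dagger y,y)$ is orthogonal to every $(x,Cx)$. The two halves of an internal wire receive opposite values, so the projection of $a$ onto $\mathcal B$ is $v'$. It follows that $(I-\mathsf U)a=2v'$. Moreover, $\Vert a\Vert\le(1+\sqrt{2E}/s)\Vert v'\Vert\le9E\Vert v'\Vert/\epsilon$. Telescoping gives $\Vert\overline{\mathsf U}v'\Vert\le\Vert a\Vert/L\le\epsilon\Vert v'\Vert/2$.

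The vectors $v$ and $v'$ form orthogonal complements in the space of input and output wires. On that space, $\overline{\mathsf U}$ is thus within $\epsilon$ of the projector onto the graph of $A$. This projector sends $(\psi,0,0)$ to a vector with output component $A(I+A^\dagger A)^{-1}\psi$, whose norm lies between $\Vert A\psi\Vert/2$ and $\Vert A\psi\Vert$.

Prepare $(\psi,0,0)$ and a uniform superposition over $l$, and apply $\mathsf U^l$. Accept if the register $l$ is still in the uniform superposition and the wire is an output wire. This takes time $\tOrd L$. The accepting amplitude is at most $5\theta/4$ in the first case and at least $7\theta/4$ in the second. Amplitude estimation (Lemma \ref{lem:amplitude}) separates the two.
\end{proof}

\section{Quantum MRF structure learning algorithm}\label{sec:quantum}

We now solve correlation search. With $\gamma$ and $\tau$ as in Definition \ref{def:search}, put
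\begin{equation}
B=\big\lceil n^{(r-1)/110}\big\rceil,\qquad k=\Big\lceil\frac{\log B}{400\log(1/\gamma)}\Big\rceil,\qquad\sigma=\gamma^k,\qquad\nu=\frac\sigma{64\sqrt B}.
\end{equation}
These choices imply
\begin{equation}\label{eq:parameters}
\sigma^{-1}\le B^{1/400}/\gamma,\qquad\tau^k=\sigma\gamma^{9k}\gamma^{200k}\le\nu .
\end{equation}
Let $\delta$ be the allowed failure probability. In this section $\widetilde{\mathcal O}$ also hides fixed powers of $r$.

\subsection{Quantum data input and amplified monomials}

We widen the gap by sampling from a tensor power, following Valiant \cite{Valiant}. Let $N\ge B$ be a power of two of order $\nu^{-2}r\log(n/\delta)$, so that
\begin{equation}\label{eq:N}
N=\tOrd{B\sigma^{-2}}=\tOrd{\gamma^{-2}B^{1.005}}.
\end{equation}
Independently for each $e\in[N]$, draw $m_1,\dots,m_k$ uniformly from $[M]$. Let $X_i(e)=\prod_lZ_i^{(m_l)}$, and let $Y_u(e)$ be a random sign with mean $\prod_ly_u(m_l)$. Write $X_I=\prod_{i\in I}X_i$. The mean of $Y_u(e)X_I(e)$ is $c_u(I)^k$. By Hoeffding's inequality, with probability $1-\delta/4$,
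\begin{equation}\label{eq:amplified}
\Big|\frac1N\sum_eY_u(e)X_I(e)-c_u(I)^k\Big|\le\nu\qquad\text{for all }u\text{ and all }I\in\mathcal I_u .
\end{equation}
We store all these signs in quantum RAM.

The tables will be shared between nodes, although the monomials for $u$ must avoid $u$. To arrange this, draw $\Ord{r^2\log(n/\delta)}$ sets $R\subseteq[n]$, including each element independently with probability $1-1/r$. For given $u$ and $I\in\mathcal I_u$, one set satisfies $I\subseteq R$ and $u\notin R$ with probability at least $1/(er)$. With probability $1-\delta/4$, every pair $(u,I)$ has such a set. Discard any $R$ equal to $[n]$.

Put $X_0=1$. A string $\mathbf i$ over $R\cup\{0\}$ represents the set $I$ of its non-zero entries of odd multiplicity, and we write $X_{\mathbf i}=X_I$. Let $j=\lceil(r-1)/110\rceil$, so that $B\le n^j\le nB$. For each $R$, divide the strings of length $j$ into at most $\lceil n^j/B\rceil\le n$ blocks of $B$ strings, padding with all-zero strings. For a block $b$, let $V_b$ be the $B\times N$ matrix with rows $X_{\mathbf i}/\sqrt N$. Let $A_b$ be a dyadic contraction within $\sigma/64$ of
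\[
V_b\,(I+V_b^\dagger V_b)^{-1/2},
\]
padded with zero rows to size $N\times N$. This normalization lets us handle monomials that are strongly correlated with each other.

A \emph{cell} for $u$ consists of a set $R\not\ni u$, a block $b$ for $R$, and a string $\mathbf i'$ of length $r-1-j$ over $R\cup\{0\}$. It contains the $B$ sets represented by the concatenations $\mathbf i\mathbf i'$ with $\mathbf i\in b$, all of which lie in $\mathcal I_u$. There are $\tOrd{n^{r-1}/B}$ cells for $u$, and they cover $\mathcal I_u$. The state of a cell is
\begin{equation}
\psi=\frac1{\sqrt N}\sum_eY_u(e)X_{\mathbf i'}(e)\ket e ,
\end{equation}
which is prepared with Hadamard gates and $\Ord r$ lookups. We call a cell \emph{heavy} if it contains a set with $|c_u(I)|\ge\gamma$, and \emph{light} if all its sets have $|c_u(I)|<\tau$.

\begin{lemma}\label{lem:cell}
Assume Eq.~(\ref{eq:amplified}). Then $\Vert A_b\psi\Vert\ge\sigma/2$ for every heavy cell, and $\Vert A_b\psi\Vert\le\sigma/8$ for every light cell.
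\end{lemma}

\begin{proof}
Write $V=V_b$. For each row $x^\dagger$ of $V$ we have $V^\dagger V\succeq xx^\dagger$ and $\Vert x\Vert=1$. Since $s\mapsto s/(1+s)$ is operator monotone,
\[
\tfrac12xx^\dagger\preceq V^\dagger V(I+V^\dagger V)^{-1}\preceq V^\dagger V .
\]
The entries of $V\psi$ are the averages in Eq.~(\ref{eq:amplified}). A heavy cell therefore has $\Vert A_b\psi\Vert\ge(\sigma-\nu)/\sqrt2-\sigma/64\ge\sigma/2$. By Eq.~(\ref{eq:parameters}), a light cell has $\Vert A_b\psi\Vert\le2\nu\sqrt B+\sigma/64\le\sigma/8$.
\end{proof}

\subsection{Quantum search for correlated monomials}

\begin{lemma}\label{lem:search}
Correlation search can be solved with probability at least $1-\delta$. It takes preprocessing time $\tOrd{nM+\gamma^{-106}n^{1+0.485(r-1)}}$, followed by time $\tOrd{(\gamma^{-4}+M)\,n^{0.499(r-1)}}$ for each node.
\end{lemma}

\begin{proof}
Generate the data above and apply Theorem \ref{thm:circuit} to all $\tOrd n$ matrices $A_b$. Restart any construction that exceeds twice its expected time bound. With $\tOrd1$ attempts each, all of them finish with probability $1-\delta/4$. The time is $\tOrd{nM+nN^{53}}$. Eq.~(\ref{eq:N}) and $53\cdot1.005/110<0.485$ give the first bound.

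Fix $u$ and let $C$ be its number of cells. Apply Theorem \ref{thm:walk} with $\theta=\sigma/8$, controlled on the cell. By Lemma \ref{lem:cell}, we can make the test accept heavy cells with probability at least $1/2$ and light cells with probability at most $\delta/(16nC)$. Run it on the uniform superposition of cells, and use amplitude amplification (Lemma \ref{lem:amplitude}) with lower bound $1/(2C)$ and failure probability $\delta/(8n)$. If a cell is returned, compute its $B$ correlations classically and output a set with $|c_u(I)|\ge\tau$, if there is one. In all other cases output $\bot$.

If there is no heavy cell, the answer is always correct. Otherwise the acceptance probability is at least $1/(2C)$. Conditioned on acceptance, the cell is then light with probability at most $\delta/(8n)$. Every cell that is not light yields a correct answer. A union bound over the nodes and the three preprocessing events gives failure probability at most $\delta$.

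The classical check takes time $\tOrd{BM}$. By Eqs.~(\ref{eq:parameters}) and (\ref{eq:N}), the quantum search takes time
\begin{equation}
\tOrd{\sqrt{\frac{n^{r-1}}B}\;N^{3/8}\sigma^{-3}}\subseteq\tOrd{n^{(r-1)/2}B^{-1/8}\sigma^{-4}}\subseteq\tOrd{\gamma^{-4}n^{(r-1)/2}B^{-0.115}}.
\end{equation}
Since $0.115/110>0.001$, the second bound follows.
\end{proof}

\subsection{Main result for quantum MRF structure learning}

\begin{theorem}[Structure learning below the Grover exponent]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $2\le r\le n$, $\lambda\ge1\ge\eta>0$, and $\rho\in(0,1/2)$. Given
\[
M=\big\lceil(e^{\lambda r}/\eta)^{c}\log(n/\rho)\big\rceil
\]
classical samples from an $\eta$-identifiable $r$-wise MRF of width $\lambda$, a quantum algorithm with quantum RAM recovers the graph $G$ with probability at least $1-\rho$. Its run time, including the construction of all tables, is at most
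\[
(e^{\lambda r}/\eta)^{c}\;n^{1+0.499(r-1)}\log^{c}(n/\rho).
\]
\end{theorem}

\begin{proof}
Run Algorithm \ref{alg} on the number of samples required by Theorem \ref{thm:reduction}. Answer each search by Lemma \ref{lem:search}, with fresh randomness and $\delta=\rho/(2T)$.

The numbers $r$, $1/\gamma$, $1/\tau$, and $T$ are all $\Lambda^{\Ord1}$, and $\Lambda\ge e^2$ absorbs absolute constants. Hence $\Lambda^{\Ord1}\log(n/\rho)$ samples are used. Each of the $T$ searches takes time $\Lambda^{\Ord1}\tOrd{n^{1+0.499(r-1)}}$ for all nodes together, and the remaining work is $\Lambda^{\Ord1}\tOrd n$.

Lemma \ref{lem:search} holds for every input, so all searches are correct with probability at least $1-\rho/2$. By Theorem \ref{thm:reduction}, the output is $G$ with probability at least $1-\rho$.
\end{proof}

\section{Discussion and conclusion}\label{sec:discussion}

For fixed $r$, $\lambda$, and $\eta$, the run times of Ref.~\cite{KM}, Ref.~\cite{ZYR}, and Theorem \ref{thm:main} are
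\begin{equation}
\tOrd{n^r},\qquad\tOrd{n^{(r+1)/2}},\qquad\tOrd{n^{(r+1)/2-(r-1)/1000}},
\end{equation}
and all three use $\Ord{\log n}$ samples. Our algorithm needs no separate degree bound and no quantum access to the samples beyond storing them. It does not improve the dependence on $\lambda$ and $\eta$. The sample bound of Refs.~\cite{KM,ZYR} scales as $\eta^{-4}$, whereas our constant $c$ is in the thousands. The saving in $n$ outweighs this prefactor for large $n$ as long as $e^{\lambda r}/\eta\le n^{c'(r-1)}$, for a small absolute constant $c'>0$.

The hardness of MRF learning is usually attributed to sparse parities with noise \cite{KM}, and Lemma \ref{lem:search} applies to that problem directly. Suppose that a label equals a parity of at most $k$ out of $n$ uniform signs, flipped independently with probability $(1-\beta)/2$. Treat the label as one additional node $u$, and take $y_u$ to be the label vector, $r=k+1$, and $\gamma=\beta/2$. With $\Ord{\tau^{-2}k\log n}$ samples, with high probability the parity has empirical correlation at least $\gamma$ and every other monomial has correlation below $\tau$ in absolute value. One search then finds the parity in time $\beta^{-\Ord1}\tOrd{n^{1+0.485k}+n^{0.499k}}$. For $k\ge72$ this is $\beta^{-\Ord1}\tOrd{n^{0.499k}}$, so Grover search is not optimal there either, at any constant noise rate below $1/2$.

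We have not optimized the constant $0.499$, and we prove no lower bound. The saving is limited mainly by the preprocessing exponent $53$ in Theorem \ref{thm:circuit}. It remains open whether energy $N^{o(1)}$ can be reached with circuits of size $N^{2+o(1)}$.

\appendix

\section{Lemmas on random unitaries}

\begin{lemma}[Asymptotic freeness \cite{Voiculescu}]\label{lem:free}
Let $S$ be an $N\times N$ diagonal contraction whose spectral distribution does not depend on $N$, and let $V$ be Haar distributed. For fixed $m$, as $N\to\infty$,
\[
\E\tr\big[((VS)^m)^\dagger(VS)^m\big]\to\big(\tr S^\dagger S\big)^m .
\]
The same holds with $SV$ in place of $VS$.
\end{lemma}

\begin{proof}
By Voiculescu's theorem, the expected $*$-moments of $(V,S)$ converge to those of a $*$-free pair $(v,s)$ with $v$ a Haar unitary. The elements $s_i=v^isv^{-i}$ are $*$-free, and $(vs)^m=s_1\cdots s_mv^m$. The limit is therefore $\prod_i\tr(s_i^\dagger s_i)$. Finally, $SV$ is unitarily conjugate to $VS$.
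\end{proof}

\begin{lemma}[Concentration \cite{Meckes}]\label{lem:concentration}
Let $f$ be a real function of finitely many independent Haar distributed $N\times N$ unitaries. If $f$ is $L$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics, then $\mathbb P[f\ge\E f+s]\le\exp(-(N-2)s^2/(24L^2))$ for all $s>0$.
\end{lemma}

\begin{lemma}[Random circuits \cite{BHH}]\label{lem:design}
Consider a circuit on $\log N$ qubits made of $(m\log N\log(1/\epsilon))^{\Ord1}$ independent Haar distributed two-qubit gates on random adjacent pairs. For a suitable such length, every product of $l\le m$ entries and $l$ conjugate entries of its matrix has expectation within $\epsilon$ of the Haar value.
\end{lemma}

\section{Quantum subroutines}

\begin{lemma}[Amplitude estimation and amplification \cite{BHMT}]\label{lem:amplitude}
Let a unitary procedure followed by a measurement accept with probability $a$. With $\Ord{\epsilon^{-1}\log(1/\delta)}$ uses of the procedure and its inverse, $\sqrt a$ can be estimated within $\epsilon$ with probability $1-\delta$. Given $a_0>0$, there is also an algorithm with $\Ord{a_0^{-1/2}\log(1/\delta)}$ uses that either reports failure or returns a sample of the outcome conditioned on acceptance. If $a\ge a_0$, it fails with probability at most $\delta$.
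\end{lemma}

\end{document}
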